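# Label Noise and Shift Augmentation Suffice for Length Generalization on a Diagonal Task in Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on randomly shifted short sequences is a standard way to teach translational symmetry to a Transformer with absolute positional encodings (APE). Sabbaghi, Pappas, Hassani and Goel argued that it cannot replace an explicit encoding of the symmetry. Their theoretical evidence is an $\Omega(n/d)$ bound on the test loss of gradient flow, for $n$ positions and width $d$, in factored linear attention with tied keys and queries. We ask whether this obstruction survives SGD with label noise and small step size $\eta$ in the same model.

On the diagonal task, for which the bound was proved, it does not. For any positive noise level, any batch size and any linearly independent initial positional vectors, SGD on shifted windows of length $m\ge2$ reaches arbitrarily small test loss at length $n$, with high probability, after order $\eta^{-3}$ steps. For wide Gaussian initialization and $n\ge12m$, matching upper and lower bounds show that the decay time scales as $n^3/(m^5\eta^3)$. Flatness does not explain this, since all interpolating solutions have the same Hessian trace. Conversely, if the target is positive definite but couples neighboring positions, and $n\ge3m$, the same noise drives the model away from the exact solution at every width.

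## 1 Introduction

Transformers trained on short arithmetic problems usually fail on longer ones, and positional encodings are a major cause. One remedy builds the symmetry of the task into the model, as relative positional encoding (RPE) does [SUV18]. Another keeps APE and places each short example at a random offset, so that every positional vector is trained [KKSI21].

Sabbaghi, Pappas, Hassani and Goel [SPHG24] identified a weakness of the second remedy. Shifts train every position, but they do not train every *pair* of positions. Two distant positions never occur in the same example, so the attention score between them is absent from the training loss. In a linear attention model, they derived a test loss of $\Omega(n/d)$ for gradient flow, and concluded that the symmetry must be encoded explicitly. Their proof is carried out for windows of one position and for the *diagonal task*, in which each output must select the input with its own index.

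We study how far this obstruction extends when gradient flow is replaced by SGD with noisy labels. One might expect it to persist, since noise carries no information about distant pairs. The answer turns out to depend on the task. All our findings concern the model of [SPHG24], without weight decay, in the limit of small step size $\eta$.

**(F1) With label noise, shift augmentation solves the diagonal task.** Windows of length two suffice for any test length $n$, provided the initial positional vectors are linearly independent. More generally, any augmentation works if the graph of co-occurring positions is connected.

**(F2) The $n/d$ bound describes a plateau, whose duration we determine.** SGD stays at the gradient flow solution over any horizon of $o(\eta^{-3})$ steps. For wide Gaussian initialization and windows of length $2\le m\le n/12$, the expected test loss then decays exponentially from order $\alpha^2n/d$. The time constant is
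$$\Theta\!\left(\frac{\alpha B^2n^3}{\sigma^4m^5\eta^3}\right)\ \text{steps},$$
where $\sigma$ is the noise level, $B$ the batch size and $\alpha$ the scale of the target.

**(F3) With coupling between neighbors, the same noise destroys generalization.** Suppose the target is positive definite but not diagonal, and $2\le m\le n/3$. Then the test loss at some position repeatedly exceeds an explicit constant that does not depend on the width, the noise level or the step size. This holds even if training starts at the exact solution.

**Related Work.** Later negative results for learned APE concern positions that are never trained [SMR26, HCW26], a failure that shifting removes. Huang et al. [HYB+25] prove length generalization for APE with offsets. Their learner is idealized, and its regularizer penalizes attention between distant positions. Ours is SGD with no regularizer.

Label noise is known to reduce the Hessian trace along a manifold of minimizers over order $\eta^{-2}$ steps [BGVV20, DML21, LWA22]. The closest separation to ours is due to Stéphanovitch and Stromme [SS26], who use this effect to recover low-rank matrices where gradient descent fails. In our problem that drift vanishes identically, and recovery comes from a slower mechanism. Pashakhanloo and Koulakov [PK23] found a rotational diffusion at rate $\eta^3$ in a linear autoencoder, using a diffusion approximation. Their rotations leave the network's function unchanged, whereas ours change its predictions on long inputs. Appendix A credits the tools that we use.

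## 2 Preliminaries: Shift Augmentation with Noisy Labels

**Task description.** We follow [SPHG24, Section 5]. Positions lie on the ring $\mathbb Z_n$. Given tokens $x_i$ and a unit vector $\theta$, put $s_i=\langle\theta,x_i\rangle$. The target is
$$y_i=\alpha s_i+\beta s_{i-1}+\beta s_{i+1},\qquad \alpha>0,$$
which we write as $y=Ts$. The diagonal task is $\beta=0$. It is a linear version of the digit alignment needed for addition.

**Linear attention model.** The key and query matrices are tied and absorbed into the positional vectors, which are the columns of $P\in\mathbb R^{d\times n}$. The value vector is fixed at $\theta$, as in the negative results of [SPHG24]. The prediction is then
$$\hat y=As,\qquad A=P^\top P.$$

**Training and evaluation.** To generate an example, draw a window $W\subseteq\mathbb Z_n$ from a fixed distribution. Then draw independent vectors $s$ and $\xi$ that are standard Gaussian on $W$ and zero elsewhere. The loss of the example is
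$$\tfrac14\sum_{i\in W}(\hat y_i-y_i-\sigma\xi_i)^2 .$$
Under *shifts of length $m$*, the window is a uniformly random arc of $m$ positions.

Throughout, $\sigma>0$ and $B\ge1$ are fixed. Each SGD step updates $P$ using the average gradient over $B$ fresh examples. Let $\Pi_W$ be the coordinate projection and $\operatorname{sym}M=(M+M^\top)/2$. One step gives
$$A_{k+1}=(I-\eta H_k)A_k(I-\eta H_k),\tag{2.1}$$
where $H_k$ is the batch average of $\operatorname{sym}\big((\Pi_W(A_k-T)s-\sigma\xi)s^\top\big)$. The width enters only through $A_0$.

At test time all $n$ inputs are standard Gaussian and the labels are clean. The test loss at position $i$ and its maximum over positions are
$$\ell_i(A)=\sum_j(A-T)_{ij}^2,\qquad \ell(A)=\max_i\ell_i(A).$$

**Seen pairs.** Let $w_{ij}=\Pr(i,j\in W)$. A pair is *seen* if $w_{ij}>0$. The seen pairs with $i\ne j$ are the edges of the *seen graph*. For shifts, this graph is connected exactly when $m\ge2$. The training loss depends only on the seen entries of $A$.

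## 3 Theoretical Results

**Proposition 3.1 (informal).** *As $\eta\to0$, the iteration (2.1) behaves as follows.*

- *(Generalization) Let $\beta=0$ and $A_0\succ0$, and let the seen graph be connected. SGD reaches the gradient flow limit and stays there over any horizon of $o(\eta^{-3})$ steps. After $t\eta^{-3}$ steps, with $t$ large, its test loss is arbitrarily small with high probability.*
- *(Rate) Let $\beta=0$, use shifts of length $2\le m\le n/12$, and take a sufficiently wide Gaussian initialization. After $t\eta^{-3}$ steps the expected test loss, truncated at $1$, lies between $c(\alpha^2n/d)e^{-C\lambda t}$ and $(\alpha^2n/d)e^{-c\lambda t}$, where $\lambda=\sigma^4m^5/(\alpha B^2n^3)$.*
- *(Instability) Let $0<2|\beta|<\alpha$ and use shifts of length $2\le m\le n/3$. From every initialization, the test loss exceeds a constant $\varepsilon_*(\alpha,\beta,m)>0$ within $O(\eta^{-3})$ steps, with high probability.*

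Formal statements and proofs are in Appendix B.

**How unseen scores are corrected.** Each update multiplies $P$ on the right by a symmetric matrix. These matrices do not commute, and their commutators generate rotations that mix nearby positional vectors. Noise accumulates such rotations at rate $\eta^3$ per step. Mixing positions $j$ and $j+1$ transfers error between $A_{i,j+1}$ and $A_{ij}$. Errors therefore diffuse over pairs of positions until they reach a seen pair, where the gradient removes them.

The target $\alpha I$ is fixed by every rotation, so this process can only remove error. When $\beta\neq0$, rotations also carry the correct entries $\beta$ into unseen pairs, which causes the instability.

The central step of the proof is an exact formula for the slow drift of $\operatorname{tr}A-\alpha\log\det A$. The drift is minus a sum of variances and squares (Lemma B.4). This identity holds at every positive definite interpolating solution, so the first part needs no closeness to the target.

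**Flatness does not explain the result.** At an interpolating solution, the nonzero Hessian eigenvalues of the population training loss are those of the matrix $K$ in (B.2). Its trace depends only on the diagonal of $A$, which the data fix. For shifts, the whole matrix $K$ depends only on entries at distance at most $2m-2$. Hence no function of the Hessian spectrum detects errors at larger distances. SGD removes these errors too.

**The hypotheses of the first part are needed.** The rank of $A_k$ cannot increase, so $A_0$ must be nonsingular. If the seen graph splits into two parts, every $H_k$ is block diagonal. The ratio of $\det A_k$ to the product of the two block determinants is then conserved. This ratio equals $1$ at the target, and it is less than $1$ initially unless the off-diagonal block of $A_0$ is already zero. Thus, for the diagonal task with $A_0\succ0$, the window length $m=1$ treated in [SPHG24] is the only one at which the obstruction survives noise.

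## 4 Conclusion

In factored linear attention, attention scores can be learned even though they never enter the training loss. On the diagonal task, noisy SGD with shift augmentation passes the $n/d$ barrier without an explicit encoding of the symmetry. The cost is a long plateau, which grows as $n^3/m^5$ for wide models. For positive definite targets with coupling, noise strengthens the case for explicit structure, because APE cannot retain even an exact solution.

Our results are asymptotic. We do not quantify how small $\eta$ must be, or how large $d$ must be for the rate. The analysis uses tied keys and queries and a fixed value vector. It does not cover softmax attention, weight decay or $2|\beta|\ge\alpha$, and these are natural next cases.

## References

[BGVV20] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

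[DML21] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[HCW26] J. Han, Y. Chai, J. Wang. A positional realizability theory of length generalization in single-head attention. arXiv:2610.41218, 2026.

[HYB+25] X. Huang et al. A formal framework for understanding length generalization in Transformers. ICLR, 2025.

[JS61] W. James, C. Stein. Estimation with quadratic loss. Fourth Berkeley Symposium, 1961.

[Kat91] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Annals of Probability, 1991.

[KKSI21] S. Kiyono, S. Kobayashi, J. Suzuki, K. Inui. SHAPE: Shifted absolute position embedding for Transformers. EMNLP, 2021.

[LWA22] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[PK23] F. Pashakhanloo, A. Koulakov. Stochastic gradient descent-induced drift of representation in a two-layer neural network. ICML, 2023.

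[PSV77] G. Papanicolaou, D. Stroock, S. R. S. Varadhan. Martingale approach to some limit theorems. Duke Turbulence Conference, 1977.

[SMR26] S. Singh, A. Mishra, S. Raut. Relative positions generalize, absolute positions memorize: An implicit-bias account of length generalization in attention. arXiv:2607.18759, 2026.

[SPHG24] M. Sabbaghi, G. Pappas, H. Hassani, S. Goel. Explicitly encoding structural symmetry is key to length generalization in arithmetic tasks. arXiv:2406.01895, 2024.

[SS26] A. Stéphanovitch, A. Stromme. Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.

[SSP24] A. Shalova, A. Schlichting, M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.

[SUV18] P. Shaw, J. Uszkoreit, A. Vaswani. Self-attention with relative position representations. NAACL, 2018.

[VSF24] A. Varre, M. Sagitova, N. Flammarion. SGD vs GD: Rank deficiency in linear networks. NeurIPS, 2024.

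## A Additional Related Work

**Slow dynamics.** Tracking functions that are constant along gradient flow is the approach of [Kat91, LWA22]. Shalova et al. [SSP24] show how the time scale depends on the structure of the noise. We reach the scale $\eta^{-3}$ with the perturbed test function method of [PSV77], and we prove the version that we need.

**Determinants.** Our potential is Stein's loss [JS61]. Varre et al. [VSF24] also track a determinant, and show that label noise decreases it in two-layer linear networks. On our diagonal task, noise instead selects the positive definite interpolating solution with the largest determinant.

## B Proofs

### B.1 The dynamics on the time scale $\eta^{-3}$

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. Constants never depend on $\eta$ or $d$. Unless called absolute, they may depend on the other parameters and on the compact set or function under discussion.

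**Coordinates.** Index the $N$ seen unordered pairs, including the diagonal ones, by $a,b$. Put
$$E_{ii}=\sqrt{w_{ii}}\,e_ie_i^\top,\qquad E_{ij}=\sqrt{w_{ij}/2}\,(e_ie_j^\top+e_je_i^\top),\qquad r_a(A)=\langle A-T,E_a\rangle .$$
The $E_a$ form an orthogonal basis of the space $\mathcal S$ of symmetric matrices supported on seen pairs. We have $|E_a|^2=w_a$, and each $E_a^2$ is diagonal. The unseen entries $z$ and the residuals $r$ are affine coordinates on symmetric matrices.

Write $H=H^\circ-\sigma\Xi$, where $\Xi$ is the batch average of $\operatorname{sym}(\xi s^\top)$. Both terms lie in $\mathcal S$, and $H^\circ$ is linear in $r$. Given the windows and inputs, $\Xi$ is a centered Gaussian. For symmetric $M$,
$$\mathbb EH^\circ=G:=\sum_ar_aE_a,\qquad \mathbb E\langle\Xi,M\rangle^2=\frac1B\sum_a\langle E_a,M\rangle^2.\tag{B.1}$$

**Vector fields.** For any $n\times n$ matrix $E$, define
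$$X_Ef(A)=\frac{d}{dt}f(e^{tE^\top}Ae^{tE})\Big|_{t=0}.$$
Then $[X_E,X_{E'}]=X_{[E,E']}$. Write $X_a=X_{E_a}$ and $Xf=(X_af)_a$, and set
$$K_{ab}=X_ar_b=2\operatorname{tr}(E_aAE_b),\qquad \mathcal M=\{A:\ r=0,\ K\succ0\}.\tag{B.2}$$
The matrix $K$ is symmetric, and $A\succ0$ implies $K\succ0$. With $J=\sum_aE_a^2\in\mathcal S$ and $\nu=\sigma^2/(2B)$, define
$$\mathcal D=\sum_ar_aX_a,\qquad\Delta=\sum_aX_a^2,\qquad\mathcal L=\Delta-X_J,\qquad\mathcal Q=\tfrac12\mathbb E\big[X_{H^\circ}^2-X_{(H^\circ)^2}\big].$$
In $\mathcal Q$, the matrix $H^\circ$ is held constant during differentiation, so the coefficients of $\mathcal Q$ are quadratic in $r$. Gradient flow is $\dot A=-(GA+AG)$, and along it $\dot f=-\mathcal Df$.

A *test function* is a smooth function of $A$ that is constant outside a compact set. For such $f$, uniformly for $A_k$ in a bounded set,
$$\mathbb E[f(A_{k+1})-f(A_k)\mid A_k]=-\eta\mathcal Df+\eta^2(\nu\mathcal Lf+\mathcal Qf)+O(\eta^3|r|+\eta^4).\tag{B.3}$$
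To see this, expand $f((I-\eta H)A(I-\eta H))$ in $\eta$. The first two derivatives at $0$ are $-X_Hf$ and $(X_H^2-X_{H^2})f$, and (B.1) gives their means. The third derivative is a cubic form in $H$. Its pure noise term has mean zero, and every other term contains $H^\circ$. The fourth derivative is bounded by a polynomial in $|H|$.

**Correctors.** The following constructions are local near $\mathcal M$. Let $O_j$ denote a smooth function that vanishes to order $j$ at $r=0$. Each $X_E$ lowers this order by at most one, and $\mathcal D$ preserves it. At a point of $\mathcal M$, let $\rho\sim\mathcal N(0,K)$ and $\partial_a=\sum_bK_{ab}\,\partial/\partial r_b$.

**Lemma B.1.** *If $g=O_j$ with $1\le j\le6$, there is $\chi=O_j$ with $\mathcal D\chi=g+O_6$. It is unique modulo $O_6$ among functions vanishing on $\mathcal M$, and we write $\chi=\mathcal D^{-1}g$. If $g=O_2$ has quadratic part $g_2(r)$, then*
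$$\mathcal L\mathcal D^{-1}g=\mathbb E\,g_2(\rho)\quad\text{on }\mathcal M.\tag{B.4}$$

*Proof.* Let $p$ be a homogeneous polynomial of degree $j\ge1$ in $r$, with coefficients smooth in $z$. Then $\mathcal Dp=(Kr)\cdot\nabla_rp+O_{j+1}$, where $K$ is evaluated at $(z,0)$. The eigenvalues of $p\mapsto(Kr)\cdot\nabla_rp$ are sums of $j$ eigenvalues of $K$. This map therefore has an inverse that is smooth in $z$. Solving degree by degree gives existence and uniqueness.

If $g_2=r^\top Qr$ with $Q$ symmetric, then $\chi=r^\top Yr+O_3$ with $KY+YK=Q$. On $\mathcal M$ we get $X_J\chi=0$ and $\Delta\chi=2\operatorname{tr}(KYK)=\operatorname{tr}(KQ)$. ∎

The *slow extension* of a smooth function $f$ is $F=f-\mathcal D^{-1}\mathcal Df$. It is characterized modulo $O_6$ by $F=f$ on $\mathcal M$ and $\mathcal DF=O_6$. The linear and quadratic terms of $\sum_ar_aX_aF$ vanish, so
$$X_aF=\sum_br_bL_{ba}+O_2$$
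for an antisymmetric matrix $L=L_f(z)$. Hence, on $\mathcal M$,
$$XF=0,\qquad\mathcal LF=\operatorname{tr}(KL)=0,\qquad X_{[E_a,E_b]}F=(KL+LK)_{ab}.\tag{B.5}$$
In particular $\nu\mathcal LF+\mathcal QF=O_1$, and we can define
$$\chi_f=\mathcal D^{-1}(\nu\mathcal LF+\mathcal QF),\qquad\mathcal Gf=\nu\mathcal L\chi_f\big|_{\mathcal M},\qquad\Gamma(f,g)=\nu^2\operatorname{tr}(KL_fL_g^\top).$$
The operator $\mathcal G$ is linear and local, and it depends only on $f|_{\mathcal M}$. Write $\Gamma(f)=\Gamma(f,f)\ge0$.

**Lemma B.2.** *The following hold at every point of $\mathcal M$.*

1. *$\Gamma(f)=0$ if and only if $X_{[E_a,E_b]}F=0$ for all $a,b$.*
2. *For any matrix $\Omega$, let $M\in\mathcal S$ be the unique solution of $X_Mr=X_\Omega r$. Then $X_\Omega F=X_\Omega f-X_Mf$.*
3. *For smooth $\varphi$,*
$$\mathcal G\varphi(f_1,\dots,f_q)=\sum_i\varphi_i\,\mathcal Gf_i+\sum_{i,j}\varphi_{ij}\,\Gamma(f_i,f_j),$$
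*where subscripts on $\varphi$ denote partial derivatives.*

*Proof.* Since $K\succ0$, both conditions in (1) are equivalent to $L=0$, by (B.5).

In (2), $M$ exists and is unique because $K$ is invertible. The vector $X_\Omega-X_M$ is tangent to $\mathcal M$ at the point, so it acts equally on $F$ and $f$. Also $X_MF=0$.

For (3), the slow extension is $\varphi(F_1,\dots,F_q)$. We have
$$\mathcal L\varphi(F)=\sum_i\varphi_i\mathcal LF_i+\sum_{i,j}\varphi_{ij}\,XF_i\cdot XF_j,\qquad \mathcal Q\varphi(F)=\sum_i\varphi_i\mathcal QF_i+O_4.$$
The corrector is therefore
$$\sum_i\varphi_i(F)\chi_{f_i}+\nu\sum_{i,j}\varphi_{ij}(F)\,\mathcal D^{-1}(XF_i\cdot XF_j)+O_4.$$
Apply $\nu\mathcal L$ on $\mathcal M$, using $XF_i=0$ and (B.4). ∎

The next lemma shows that $\mathcal G$ governs SGD. Put $k_0=\lceil\eta^{-1.1}\rceil$.

**Lemma B.3.** *Let $\Sigma$ be a compact set of symmetric matrices on which $K\succ0$, and let $\tau$ be the first step at which $A_k\notin\Sigma$. For $A_0\in\Sigma$ and small $\eta$,*
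$$\mathbb E\big[|r(A_k)|^8;\ k\le\tau\big]\le e^{-c\eta k}|r(A_0)|^8+C\eta^4.\tag{B.6}$$
*Fix $t>0$ and a test function $f$, and extend $\mathcal Gf$ continuously from $\mathcal M\cap\Sigma$ to $\Sigma$. Uniformly over $A_0\in\Sigma$ and stopping times $\zeta\le\tau\wedge t\eta^{-3}$,*
$$\mathbb Ef(A_\zeta)-\mathbb Ef(A_{\zeta\wedge k_0})=\eta^3\,\mathbb E\sum_{k<\zeta}\mathcal Gf(A_k)+o(1).\tag{B.7}$$
*In particular, if $\mathcal Gf\le-1$ on $\mathcal M\cap\Sigma$, then*
$$\Pr(\tau>t\eta^{-3})\le 2\sup|f|/t+o(1).\tag{B.8}$$

*Proof.* From a point of $\Sigma$, one step sends $r$ to $r'=(I-\eta K)r+\eta R_1+\eta^2R_2$. Here $R_1$ has conditional mean zero, and each conditional moment of $R_1$ and $R_2$ is bounded. Taylor expansion and Young's inequality give
$$\mathbb E|r'|^8\le(1-2c\eta)|r|^8+C\eta^2|r|^6+C\eta^8\le(1-c\eta)|r|^8+C'\eta^5.$$
Iterating proves (B.6).

Multiply $F-f$ and $\chi_f$ by a cutoff equal to $1$ near $\mathcal M\cap\Sigma$, and set $\tilde f=F+\eta\chi_f$. Then $|\tilde f-f|\le C|r|$ everywhere. Apply (B.3) to $F$ and $\chi_f$. The terms of order $\eta$ and $\eta^2$ cancel up to $O_6$, so on $\Sigma$ the expected increment of $\tilde f$ is
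$$\eta^3\nu\mathcal L\chi_f+O(\eta|r|^6+\eta^3|r|+\eta^4).$$
Where the cutoff differs from $1$, this holds trivially because $|r|$ is bounded below.

Sum over $k_0\le k<\zeta$. By (B.6), the errors total $O(\eta^{1/2})$. Summing (B.6) also gives
$$\mathbb E\max_{k_0\le k\le\zeta}|r(A_k)|^8=O(\eta),$$
so $\tilde f$ can be replaced by $f$ at both endpoints.

For every $\delta>0$, compactness gives $|\nu\mathcal L\chi_f-\mathcal Gf|\le\delta+C_\delta|r|$ on $\Sigma$. The terms with $k<k_0$ contribute $o(1)$ to the right side of (B.7). This proves (B.7).

For (B.8), choose an extension with $\mathcal Gf\le-1$ and apply Markov's inequality to $\zeta=\tau\wedge\lfloor t\eta^{-3}\rfloor$. ∎

### B.2 Proof of Proposition 3.1: Generalization

**Proposition (Formal statement of Proposition 3.1, first part).** *Let $\beta=0$, let the seen graph on $n\ge2$ positions be connected, and fix $A_0\succ0$.*

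*(a) Gradient flow from $A_0$ converges to some $A_\infty\succ0$ with $r(A_\infty)=0$. If $k_0\le k_\eta=o(\eta^{-3})$, then $\max_{k_0\le k\le k_\eta}|A_k-A_\infty|\to0$ in probability as $\eta\to0$.*

*(b) For every $\varepsilon>0$ there is $t_0$ such that, for every $t_1>t_0$,*
$$\liminf_{\eta\to0}\ \Pr\big(\ell(A_k)\le\varepsilon\ \text{ for all }\ t_0\eta^{-3}\le k\le t_1\eta^{-3}\big)\ge1-\varepsilon.$$

We use the potential
$$V(A)=\tfrac12\big(\operatorname{tr}A-\alpha\log\det(A/\alpha)-\alpha n\big),$$
with $V=\infty$ outside the positive definite cone. It is nonnegative, vanishes only at $\alpha I$, and has compact sublevel sets. For every matrix $E$,
$$X_EV=\langle A-\alpha I,E\rangle.\tag{B.9}$$
Thus $X_aV=r_a$, and $X_\Omega V=0$ for antisymmetric $\Omega$.

Let $K^\circ=K(\alpha I)=\operatorname{diag}(2\alpha w_a)$. At a point of $\mathcal M$, put $R_{ab}=X_{[E_a,E_b]}r\in\mathbb R^N$.

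**Lemma B.4.** *At every positive definite point of $\mathcal M$, we have $\Gamma(V)=0$ and*
$$\mathcal GV=-\nu^2\sum_a\operatorname{Var}u_a(\rho)-\frac\nu4\Big(1-\frac1B\Big)|K-K^\circ|^2.\tag{B.10}$$
*Here the $u_a(r)$ are quadratic forms that depend smoothly on the point and satisfy*
$$\partial_au_b-\partial_bu_a=-r^\top K^{-1}R_{ab}.\tag{B.11}$$
*They all vanish if and only if all $R_{ab}$ vanish.*

*Proof.* **Step 1: the forms $u_a$.** Since $\mathcal DV=|r|^2$, the slow extension of $V$ is $U=V-\Psi$, where $\Psi=\frac12r^\top K^{-1}r+O_3$. Commutators of symmetric matrices are antisymmetric, so (B.9) gives
$$X_{[E_a,E_b]}U=-r^\top K^{-1}R_{ab}+O_2.$$
This vanishes on $\mathcal M$, so $L_V=0$ and $\Gamma(V)=0$. Hence $X_aU=u_a(r)+O_3$ for quadratic forms $u_a$. Comparing linear terms in the last display gives (B.11). The cubic term of $\mathcal DU=O_6$ gives
$$\sum_ar_au_a(r)=0.\tag{B.12}$$

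If $u=0$, then all $R_{ab}=0$ by (B.11). Conversely, if all $R_{ab}=0$, apply $\partial_b$ to (B.12) and use (B.11). This gives $Ku+(Kr)\cdot\nabla_ru=0$. The operator on the left has positive eigenvalues, so $u=0$.

**Step 2: the term $\mathcal QU$.** Since $X_aX_bU=O_1$, we have $\mathbb EX_{H^\circ}^2U=O_3$. Let $H_1^\circ$ be the matrix $H^\circ$ of a single example. Then
$$\mathbb E(H^\circ)^2=\tfrac1B\mathbb E(H_1^\circ)^2+\big(1-\tfrac1B\big)G^2.$$
The matrix $(H_1^\circ)^2$ is supported on one window. It therefore lies in $\mathcal S$ and contributes $O_4$. By (B.9),
$$X_{G^2}U=\langle A-\alpha I,G^2\rangle+O_3=\tfrac12r^\top(K-K^\circ)r+O_3.$$
On $\mathcal M$, the matrix $K-K^\circ$ has zero diagonal, because $E_a^2$ is diagonal and $A_{ii}=\alpha$. Thus $\operatorname{tr}(K(K-K^\circ))=|K-K^\circ|^2$. By (B.4), $\nu\mathcal L\mathcal D^{-1}\mathcal QU$ is the second term of (B.10).

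**Step 3: the terms containing $X_J$ cancel.** Let $\chi=\mathcal D^{-1}\Delta U$. The linear part of $\Delta U$ is $\sum_a\partial_au_a$, which we write as $v\cdot r$. Comparing linear terms in $\mathcal D\chi=\Delta U+O_6$ shows that $X\chi=v$ on $\mathcal M$.

Gaussian integration by parts reads $\mathbb E[\rho_ag(\rho)]=\mathbb E[\partial_ag(\rho)]$. With (B.12) it gives, for every $b$,
$$0=\mathbb E\Big[\rho_b\sum_a\rho_au_a(\rho)\Big]=\big(K(\mathbb Eu(\rho)+v)\big)_b .$$
So $v=-\mathbb Eu(\rho)$. Write $J=\sum_aj_aE_a$. By (B.4), on $\mathcal M$,
$$\mathcal L\mathcal D^{-1}\mathcal LU=\Delta\chi-j\cdot v-j\cdot\mathbb Eu(\rho)=\Delta\chi .$$

**Step 4: evaluation of $\Delta\chi$.** The measure $d\mu_0=(\det A)^{-(n+1)/2}dA$ on the positive definite cone is invariant under $A\mapsto M^\top AM$ for invertible $M$. Hence $\int X_ag\,d\mu_0=0$ for smooth compactly supported $g$.

Take any smooth compactly supported function on the positive definite part of $\mathcal M$. Let $\psi$ be its slow extension, multiplied by a cutoff to a small neighborhood of $r=0$. Then $X\psi=O_1$, and $\Psi\ge c|r|^2$ on the support of $\psi$.

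For $\delta>0$, put $U_\delta=U+\delta\chi$. Apply the invariance to $g=\delta\psi\,(X_aU_\delta)\,e^{(U_\delta-V)/\delta}$ and sum over $a$:
$$\int\Big[\delta\,X\psi\cdot XU_\delta+\psi\big(\delta\Delta U_\delta-\mathcal DU_\delta+|XU_\delta|^2\big)\Big]e^{-\Psi/\delta+\chi}\,d\mu_0=0.$$
By the definition of $\chi$, we have $\delta\Delta U_\delta-\mathcal DU_\delta=\delta^2\Delta\chi+O(|r|^6)$. Substitute $r=\sqrt\delta\,\rho$. Then
$$XU_\delta=\delta(u(\rho)+v)+O(\delta^{3/2}),\qquad X\psi=O(\delta^{1/2}),$$
with constants polynomial in $|\rho|$.

Divide the integral by $\delta^{2+N/2}$ and let $\delta\to0$. The exponential tends to $e^{-\rho^\top K^{-1}\rho/2}$ and is dominated by a Gaussian. In the limit,
$$\psi\cdot\big(\Delta\chi+\mathbb E|u(\rho)+v|^2\big)$$
integrates to zero over $\mathcal M$ against a fixed positive density. Since $\psi|_{\mathcal M}$ is arbitrary and $v=-\mathbb Eu(\rho)$, we obtain $\Delta\chi=-\sum_a\operatorname{Var}u_a(\rho)$. Together with Steps 2 and 3, this proves (B.10). ∎

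**Lemma B.5.** *Fix $0\le v<v'$ and $t>0$. Uniformly over $V(A_0)\le v$, the probability that $V(A_k)>v'$ for some $k\le t\eta^{-3}$ tends to zero.*

*Proof.* Take $\Sigma=\{V\le v'\}$ and $f=\varphi(V)$, where $\varphi$ is smooth and nondecreasing, equals $0$ up to $v$, and equals $1$ from $v'$ on. Let $\zeta=\tau\wedge\lfloor t\eta^{-3}\rfloor$.

Since $\mathcal Df=\varphi'(V)|r|^2\ge0$, equation (B.3) gives $\mathbb Ef(A_{\zeta\wedge k_0})\le C\eta^2k_0=o(1)$. Lemmas B.2 and B.4 give $\mathcal Gf=\varphi'(V)\mathcal GV\le0$. So $\mathbb Ef(A_\zeta)=o(1)$ by (B.7), while $f=1$ upon exit. ∎

The drift $\mathcal GV$ can vanish away from the target, for example when all errors are at distant pairs. The next lemma shows that SGD cannot remain in that zero set.

**Lemma B.6.** *Let $\Sigma_0\subset\mathcal M$ be a compact set of positive definite matrices with $\alpha I\notin\Sigma_0$. There is a test function $f$ with $\mathcal Gf\le-1$ on $\Sigma_0$.*

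*Proof.* Suppose not. Then the subspace $\{\mathcal Gf|_{\Sigma_0}\}$ of $C(\Sigma_0)$ misses the open convex cone of strictly negative functions. By Hahn–Banach separation and the Riesz representation theorem, there is a probability measure $\mu$ on $\Sigma_0$ with $\int\mathcal Gf\,d\mu=0$ for every test function. By locality, this holds for every $f$ that is smooth near $\Sigma_0$.

Taking $f=V$ shows that all $R_{ab}$ vanish on $\operatorname{supp}\mu$. By Lemma B.2(2), $X_{[E_a,E_b]}F=X_{[E_a,E_b]}f$ on that set, for every $f$.

Now suppose $f$ vanishes on $\operatorname{supp}\mu$. Then
$$0=\int\mathcal G(f^2)\,d\mu=2\int\Gamma(f)\,d\mu .$$
By Lemma B.2(1), every $X_{[E_a,E_b]}f$ also vanishes on $\operatorname{supp}\mu$.

Put $\Omega_{jl}=e_je_l^\top-e_le_j^\top$. For an edge $jl$ of the seen graph, this is a nonzero multiple of $[E_{jj},E_{jl}]$. For $i\notin\{j,l\}$ we have $X_{\Omega_{jl}}A_{ij}=-A_{il}$. So if $A_{ij}$ vanishes on $\operatorname{supp}\mu$, then $A_{il}$ does too.

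On $\mathcal M$, $A_{ij}=0$ for every neighbor $j$ of $i$. Induction along simple paths from $i$ shows that every off-diagonal entry vanishes on $\operatorname{supp}\mu$. Hence $\operatorname{supp}\mu=\{\alpha I\}$, a contradiction. ∎

*Proof of (b).* Choose $v>0$ such that $V\le2v$ implies $\ell\le\varepsilon$. If $V(A_0)\le v$, Lemma B.5 suffices.

Otherwise, let $\Sigma=\{v\le V\le V(A_0)+1\}$, and take $f$ from Lemma B.6 for $\mathcal M\cap\Sigma$. Choose $t_0>2\sup|f|/\varepsilon$. By (B.8), SGD leaves $\Sigma$ within $t_0\eta^{-3}$ steps with probability at least $1-\varepsilon-o(1)$.

By Lemma B.5, an exit through the upper level has probability $o(1)$. After an exit into $\{V<v\}$, the strong Markov property and Lemma B.5 keep $V\le2v$ for another $t_1\eta^{-3}$ steps, with probability $1-o(1)$. ∎

*Proof of (a).* Along gradient flow $A(t)$, we have $\dot V=-|r|^2$ and $\dot r=-Kr$. The flow stays in a compact subset of the positive definite cone. Hence $r$ and $\dot A$ decay exponentially, which gives the limit $A_\infty$.

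Stop SGD when it leaves $\Sigma=\{V\le V(A_0)+1\}$. By Lemma B.5, this changes only an event of probability $o(1)$. Inside $\Sigma$, an increment has conditional mean $-\eta(GA+AG)+O(\eta^2)$ and conditional variance $O(\eta^2)$. Doob's and Gronwall's inequalities therefore give $A_{\lfloor t/\eta\rfloor}\to A(t)$ in probability for fixed $t$.

Restart (B.6) at step $\lfloor t/\eta\rfloor$. The expected distance between that iterate and $A_{k_0}$ is at most
$$C|r(A(t))|+C\eta^{3/2}k_0+C\eta\sqrt{k_0}+o(1)=C|r(A(t))|+o(1).$$
Letting $t\to\infty$ shows that $A_{k_0}\to A_\infty$ in probability.

Finally, fix $\delta>0$. Take a nonnegative test function $f$ that is $0$ at $A_\infty$ and $1$ outside its $\delta$-ball. Let $\zeta$ be the minimum of $\tau$, $k_\eta$ and the first step $k\ge k_0$ outside that ball. Then (B.7) gives $\mathbb Ef(A_\zeta)\le C\eta^3k_\eta+o(1)\to0$. ∎

### B.3 Proof of Proposition 3.1: Rate

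**Proposition (Formal statement of Proposition 3.1, second part).** *There are absolute constants $c,C>0$ with the following property. Let $\beta=0$, use shifts of length $m\ge2$ with $n\ge12m$, and let $P_0$ have independent $\mathcal N(0,\alpha/d)$ entries. Put*
$$\lambda=\frac{\sigma^4m^5}{\alpha B^2n^3}.$$
*Fix $t>0$. If $d$ is sufficiently large, and then $\eta$ is sufficiently small, every position $i$ satisfies*
$$c\,\frac{\alpha^2n}{d}\,e^{-C\lambda t}\ \le\ \mathbb E\min\big\{\ell_i(A_{\lfloor t\eta^{-3}\rfloor}),1\big\}\ \le\ \frac{\alpha^2n}{d}\,e^{-c\lambda t}.$$

*Proof.* We show that the squared unseen entries approximately solve a heat equation with absorption, and then estimate its decay. On $\mathcal M$, write $A=\alpha I+Z$, so that $Z$ is supported on unseen pairs. Put $K_a=2\alpha w_a$.

**Step 1: transport.** Each commutator $[E_a,E_b]$ is a multiple of a single $\Omega_{jl}$. We can therefore define symmetric rates $\omega_{jl}\ge0$ by
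$$\nu^2\sum_{a,b}\frac{[E_a,E_b]\otimes[E_a,E_b]}{K_a+K_b}=\sum_{j<l}\omega_{jl}\,\Omega_{jl}\otimes\Omega_{jl}.$$
Explicitly, with $0/0=0$,
$$\omega_{jl}=\frac{\nu^2}{4\alpha}\sum_q\big(1+\mathbf 1_{q\in\{j,l\}}\big)\frac{w_{jq}w_{ql}}{w_{jq}+w_{ql}}.\tag{B.13}$$

Let $f=A_{ij}$ for an unseen pair, and let $\Omega$ be antisymmetric. Both $Xf$ and $X_\Omega r$ are $O(|Z|)$. Lemma B.2(2) gives $X_\Omega F=[Z,\Omega]_{ij}+O(|Z|^2)$. By (B.5) and $K=K^\circ+O(|Z|)$,
$$2\Gamma(A_{ij})=\nu^2\sum_{a,b}\frac{[Z,[E_a,E_b]]_{ij}^2}{K_a+K_b}+O(|Z|^3)=\sum_{l\ne i,j}\big(\omega_{jl}Z_{il}^2+\omega_{il}Z_{lj}^2\big)+O(|Z|^3).$$

Conjugation of $A$ by a diagonal sign matrix commutes with $\mathcal D$, $\mathcal L$ and $\mathcal Q$, and hence with $\mathcal G$. So $\mathcal GA_{ij}$ changes sign under these conjugations exactly as $A_{ij}$ does. It is therefore a multiple of $Z_{ij}$, up to $O(|Z|^2)$.

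Set $Y_{ij}=A_{ij}^2$ for ordered unseen pairs. Lemma B.2(3) now gives
$$\mathcal GY=\Lambda Y+O(|Z|^3),\tag{B.14}$$
where, for some constants $\kappa_{ij}=\kappa_{ji}$,
$$(\Lambda Y)_{ij}=\sum_{l:\ il\text{ unseen}}\omega_{jl}(Y_{il}-Y_{ij})+\sum_{l:\ lj\text{ unseen}}\omega_{il}(Y_{lj}-Y_{ij})-\kappa_{ij}Y_{ij}.$$
Here we set $\omega_{jj}=0$. By the symmetries of the ring, $\omega_{jl}=\omega_{l-j}$ and $\kappa_{ij}=\kappa(j-i)$. The unseen differences form the set $\mathcal I=\{m,\dots,n-m\}\subset\mathbb Z_n$.

**Step 2: absorption.** Summing (B.14) over ordered pairs gives
$$\mathcal G|Z|^2=-\sum_{i,j}\kappa_{ij}Z_{ij}^2+O(|Z|^3).$$
We also have $|Z|^2=4\alpha V+O(|Z|^3)$, $\mathcal GA_{ij}=O(|Z|)$ and $\Gamma(A_{ij})=O(|Z|^2)$. Lemma B.2(3) therefore gives $\mathcal G|Z|^2=4\alpha\mathcal GV+O(|Z|^3)$.

All $R_{ab}$ vanish at $\alpha I$, so the coefficients of $u$ in Lemma B.4 are $O(|Z|)$. We may thus replace $K$ by $K^\circ$ in the next display, at a cost of $O(|Z|^3)$. For a quadratic form in standard Gaussians, the variance is half the mean squared gradient. By Cauchy–Schwarz and (B.11),
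$$\sum_b\operatorname{Var}u_b=\frac12\sum_{a,b}\frac{\mathbb E(\partial_au_b)^2}{K_a}\ge\frac14\sum_{a,b}\frac{\mathbb E(\partial_au_b-\partial_bu_a)^2}{K_a+K_b}=\frac14\sum_{a,b}\frac{R_{ab}^\top(K^\circ)^{-1}R_{ab}}{K_a+K_b}.$$
The last numerator equals $\big|[Z,[E_a,E_b]]_{\rm seen}\big|^2/(2\alpha)$, where the subscript keeps only seen entries. Hence (B.10) gives
$$\sum_{i,j}\kappa_{ij}Z_{ij}^2\ge\frac12\sum_{j<l}\omega_{jl}\,\big|[Z,\Omega_{jl}]_{\rm seen}\big|^2.\tag{B.15}$$
There is no error term here, because both sides are quadratic in $Z$ and we may scale $Z$ to zero.

Take $Z=e_ie_j^\top+e_je_i^\top$ with $j-i=x\in\mathcal I$. For $l\neq i,j$, we have $[Z,\Omega_{jl}]=e_ie_l^\top+e_le_i^\top$, which has squared norm $2$. The same holds with $i$ and $j$ exchanged. The commutator $[Z,\Omega_{ij}]$ is diagonal, with squared norm $8$. So (B.15) implies
$$\kappa(x)\ge\sum_{h:\ x+h\notin\mathcal I}\omega_h.\tag{B.16}$$

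Suppose now that the ring distance between $i$ and $j$ exceeds $3(m-1)$. Each product $E_aE_b$ is supported on distances at most $2m-2$. For small multiples of this $Z$, we therefore have $K=K^\circ$ and all $R_{ab}=0$. Lemma B.4 gives $\mathcal GV=0$, and so
$$\kappa(x)=0\qquad\text{for }3(m-1)<x<n-3(m-1).\tag{B.17}$$

**Step 3: from SGD to the heat equation.** Condition on $A_0$, and suppose that $\delta_0=|A_0-\alpha I|$ is positive and below a small constant.

Along gradient flow, $|A(t)-\alpha I|\le C\delta_0$ and $|r(A(t))|\le Ce^{-ct}\delta_0$. The unseen entries of $GA+AG$ agree with those of $G(A-\alpha I)+(A-\alpha I)G$. They therefore move by $O(\delta_0^2)$ in total, and $Y(A_\infty)=Y(A_0)+O(\delta_0^3)$.

Apply (B.7) on $\Sigma=\{V\le2V(A_0)\}$ to test functions that agree with the $Y_{ij}$ near $\Sigma$. Let $\bar Y(t)$ be their expectation at step $\lfloor t\eta^{-3}\rfloor\wedge\tau$. By (B.14) and statement (a) of Section B.2, uniformly for bounded $t\ge\eta^3k_0$,
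$$\bar Y(t)=Y(A_0)+\int_0^t\Lambda\bar Y(t')\,dt'+O(\delta_0^3)+o(1).$$
Gronwall's inequality gives $\bar Y(t)=e^{t\Lambda}Y(A_0)+O(\delta_0^3)+o(1)$. By Lemma B.5 and (B.6), stopping and the seen entries change the expected truncated loss by $o(1)$.

For Gaussian initialization, $\mathbb EY_{ij}(A_0)=\alpha^2/d$ and $\mathbb E\delta_0^3=O(d^{-3/2})$. By Markov's inequality, the excluded initializations contribute $O(d^{-3/2})$. Averaging over $A_0$ and using bounded convergence, we obtain
$$\mathbb E\min\{\ell_i(A_{\lfloor t\eta^{-3}\rfloor}),1\}=\frac{\alpha^2}{d}\langle\mathbf 1,e^{t\Lambda}\mathbf 1\rangle+O(d^{-3/2})+o(1),\tag{B.18}$$
where $o(1)$ refers to $\eta\to0$ at fixed $d$. Here, and from now on, $\Lambda$ acts on functions of the difference $x\in\mathcal I$:
$$(\Lambda g)(x)=2\sum_{h:\ x+h\in\mathcal I}\omega_h\big(g(x+h)-g(x)\big)-\kappa(x)g(x).$$
This matrix is symmetric and has nonnegative off-diagonal entries.

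**Step 4: the decay rate.** All constants in this step are absolute. For shifts, $w_{ij}=(m-\operatorname{dist}(i,j))_+/n$. Formula (B.13) shows that $\omega_h=0$ for $|h|>2m-2$, and that
$$\omega_h\le\frac{C\nu^2m^2}{\alpha n}\ \text{ for all }h,\qquad\omega_h\ge\frac{c\nu^2m^2}{\alpha n}\ \text{ for }1\le h\le m.$$
For the lower bound, at least $m/4$ positions lie within $3m/4$ of both $0$ and $h$. Each contributes at least $m/(8n)$ to the sum in (B.13).

Extend $g$ by zero outside $\mathcal I$, and put
$$\mathcal E(g)=\sum_{x\in\mathbb Z_n}\sum_h\omega_h\big(g(x+h)-g(x)\big)^2.$$
By (B.16), $-\langle g,\Lambda g\rangle\ge\mathcal E(g)/2$.

For $1\le h\le m$, steps of size $h$ from any point of $\mathcal I$ reach its complement within $n/h$ steps. Telescoping and Cauchy–Schwarz give
$$\sum_x(g(x+h)-g(x))^2\ge(h/n)^2|g|^2.$$
Summing over these $h$ yields $-\langle g,\Lambda g\rangle\ge c\lambda|g|^2$. Therefore
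$$\langle\mathbf 1,e^{t\Lambda}\mathbf 1\rangle\le(n-2m+1)e^{-c\lambda t}.$$

For the other direction, take $g(x)=(1-|4x/n-2|)_+$. Since $n\ge12m$, equation (B.17) shows that $\kappa$ vanishes on the support of $g$. Thus $|g|^2\ge cn$ and
$$-\langle g,\Lambda g\rangle\le\mathcal E(g)\le\frac{16}{n}\sum_h\omega_hh^2\le C\lambda n.$$
The matrix $e^{t\Lambda}$ is entrywise nonnegative, and $0\le g\le1$. Jensen's inequality for the spectral measure of $g$ gives
$$\langle\mathbf 1,e^{t\Lambda}\mathbf 1\rangle\ge\langle g,e^{t\Lambda}g\rangle\ge|g|^2e^{t\langle g,\Lambda g\rangle/|g|^2}\ge cn\,e^{-C\lambda t}.$$

Insert both bounds into (B.18). The errors are absorbed by taking $d$ large and then $\eta$ small. ∎

### B.4 Proof of Proposition 3.1: Instability

**Proposition (Formal statement of Proposition 3.1, third part).** *Let $0<2|\beta|<\alpha$, and use shifts of length $m\ge2$ with $n\ge3m$. Put*
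$$\gamma=\alpha-2|\beta|,\qquad\varepsilon_*=\gamma^2\min\Big\{\frac1{8m},\frac{\beta^2}{100\alpha^2}\Big\}.$$
*There are $t_*,\eta_*>0$, depending only on $n,m,\alpha,\beta,\sigma,B$, with the following property. For every width, every initialization, every $\eta\le\eta_*$ and all integers $k'\ge0$ and $q\ge1$,*
$$\Pr\big(\ell(A_k)\le\varepsilon_*\ \text{ for all }\ k'\le k\le k'+q\lceil t_*\eta^{-3}\rceil\big)\le2^{-q}.$$

*Proof.* Let $\Sigma$ be the compact set of all symmetric matrices with $\ell(A)\le\varepsilon_*$.

Each column of a matrix $M\in\mathcal S$ is supported on an arc of $2m-1$ positions. For $A\in\Sigma$, the restriction of $A-T$ to such an arc has norm at most $\sqrt{2m\varepsilon_*}\le\gamma/2$. Since $T\succeq\gamma I$,
$$2\operatorname{tr}(MAM)\ge\gamma|M|^2.\tag{B.19}$$
In particular, $K\succ0$ on $\Sigma$.

We claim that $f=A_{0,2m-1}$ has $\Gamma(f)>0$ throughout $\mathcal M\cap\Sigma$. Let $\Omega=\Omega_{0,2m-2}$, which is a nonzero multiple of $[E_{0,m-1},E_{m-1,2m-2}]$. On $\mathcal M$,
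$$X_\Omega f=-A_{2m-2,2m-1}=-\beta.$$

Let $M\in\mathcal S$ solve $X_Mr=X_\Omega r$. This means that $MA+AM$ and $\Omega^\top A+A\Omega$ have the same seen entries. Pairing both with $M$ and using (B.19) gives $\gamma|M|^2\le2|A\Omega||M|$. Since $|A\Omega|^2\le2(\alpha^2+2\beta^2+\varepsilon_*)\le4\alpha^2$, we get $|M|\le4\alpha/\gamma$.

The matrix $MT+TM$ is supported on distances at most $m$, while positions $0$ and $2m-1$ are at distance at least $m+1$. Hence
$$|X_Mf|=\big|\big(M(A-T)+(A-T)M\big)_{0,2m-1}\big|\le2|M|\sqrt{\varepsilon_*}\le\tfrac45|\beta|.$$
By Lemma B.2, $X_\Omega F\ne0$, and the claim follows.

By compactness, for a sufficiently large constant $b$,
$$\mathcal Ge^{bf}=e^{bf}\big(b\,\mathcal Gf+b^2\Gamma(f)\big)$$
is bounded below by a positive constant on $\mathcal M\cap\Sigma$. A negative multiple of $e^{bf}$, cut off outside a neighborhood of $\Sigma$, is then a test function $g$ with $\mathcal Gg\le-1$ there.

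Put $t_*=5\sup|g|$. By (B.8), for small $\eta$, SGD started anywhere in $\Sigma$ leaves it within $t_*\eta^{-3}$ steps with probability at least $1/2$. Applying the Markov property to $q$ consecutive blocks completes the proof. ∎

This is a failure of generalization, since the model continues to fit the training windows. If $A_0=T$, summing (B.6) shows that, with high probability, all seen entries stay within $o(1)$ of their targets up to and including the step at which the test loss first exceeds $\varepsilon_*$.
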